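\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mw}{M^*_{\eta}}
\newcommand{\Bc}{{\overline{B_t}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof for Forecasting Competitions with Correlated Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{frongillo2023} proved that Multiplicative Weights selects an $\epsilon$-optimal forecaster out of $n$ strategic contestants from $O(b^2\log(n)/\epsilon^2)$ events, when each event depends strongly on a block of at most $b$ events and weakly on the rest.
Their proof combines a concavity analysis of the forecasters' utilities with a concentration bound built from two martingales.
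We give a short, self-contained proof that needs neither.
It rests on one elementary lemma: reweighting a block correlated distribution by a slowly varying function barely moves its marginals.
One application of the lemma gives approximate truthfulness, and a second, followed by Jensen's inequality, gives accuracy.
The proof shows that $O(b\log(n)/\epsilon^2)$ events suffice, which is the optimal dependence on $b$.
The lemma also removes a factor of $\sqrt b$ from their concentration bound, answering a question they left open.
\end{abstract}

\section{Introduction}
A forecasting competition collects predictions for a list of events, waits for the outcomes, and names one winner.
Awarding the prize to the highest score gives contestants a reason to misreport \citep{lichtendahl2007}, and adding more events need not remove it \citep{monroe2025}.
The organizer therefore needs a mechanism that finds a forecaster with good beliefs while seeing only strategic reports.

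For independent events, \citet{witkowski2023} gave an exactly truthful mechanism based on lotteries.
\citet{frongillo2021} then showed that the Multiplicative Weights mechanism $\mw$ is approximately truthful and selects an $\epsilon$-optimal forecaster out of $n$ from $O(\log(n)/\epsilon^2)$ events.
\citet{frongillo2023} extended this guarantee to events with \emph{$(b,c)$-block correlation}, defined in \S~\ref{sec:correlation}.
Their main theorem states that, for $\eta=\frac{\epsilon}{80b}$ and $c=\frac{\epsilon}{20}$, the winner is $\epsilon$-optimal with probability at least $1-\delta$ once the number of events satisfies
\begin{equation}\label{eq:old}
  m\ \geq\ \frac{400\,b^2\ln(8n/\delta)}{\epsilon^2}~.
\end{equation}

Their proof, the only one we know of, has three parts.
It locates each forecaster's best report, conditional on the outcomes outside a block, using strict concavity of the utility.
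It shows that scores concentrate, by recursively resampling blocks to construct two martingales.
Finally, it invokes a tail bound on the score of the winner.
We replace all three parts with one lemma and Jensen's inequality, and obtain the following.

\begin{restatable}{theorem}{mainresult}\label{thm:main}
Let $b\geq1$, $\epsilon>0$, $\delta\in(0,1)$ and $\eta=\frac{\epsilon}{80b}$.
Suppose that the true distribution and every forecaster's belief have $(b,\frac{\epsilon}{20})$-block correlation, and that all reports are undominated.
If
\[ m\ \geq\ \frac{200\,b\ln(n/\delta)}{\epsilon^2}~, \]
then the winner of $\mw$ is $\epsilon$-optimal with probability at least $1-\delta$.
\end{restatable}

The mechanism and the assumptions on distributions and reports are those of \citet{frongillo2023}, and our condition on $m$ is implied by eq.~\eqref{eq:old}.
So Theorem~\ref{thm:main} contains their theorem.
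We prove the lemma in \S~\ref{sec:correlation}, approximate truthfulness in \S~\ref{sec:truthful}, and Theorem~\ref{thm:main} in \S~\ref{sec:efficiency}.
No cited result is used in these proofs.
The improved concentration bound in \S~\ref{sec:concentration} is a by-product, which the main proof does not need.

\subsection{A Motivating Example}
Let the events be independent coins with bias $\frac12+\epsilon$.
Alice reports $1$ for every event and Bob reports $0$, so Alice leads by $2m\epsilon$ in expected quadratic score.
If the highest score wins, Bob needs at least half of the coins to come up $0$.
Bounding his chances is then precisely a question about the tail of a sum.

Multiplicative Weights with small $\eta$ behaves differently.
No single outcome has much effect on Bob's chances, so by Bayes' rule, the news that he won has little effect on the probability of any single outcome.
The score gap is an affine function of the outcomes.
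Hence, \emph{even given that Bob won}, we expect him to trail by nearly $2m\epsilon$.
But the mechanism's odds against a forecaster are exponential in his deficit, so Bob must win very rarely.
This reasoning looks at one marginal at a time, which is why it survives correlation.

\subsection{Our approach: reweighting}
Call a positive function of the outcomes \emph{stable} if changing one outcome changes it by a factor close to $1$.
Lemma~\ref{lem:reweight} says that under block correlation, reweighting by a stable function nearly preserves each marginal.
Let $\pi_i$ be forecaster $i$'s chance of winning, as a function of the outcomes.
The weight $\pi_i(1-\pi_i)$ appears in the derivative of $i$'s utility, and the weight $\pi_i$ appears when we condition on $i$ winning.
Both are stable.

The ingredients have precedents.
The formula for the derivative, which exhibits a best report as a reweighted mean, is from \citet{frongillo2021,frongillo2023}.
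Multiplicative Weights is the exponential mechanism of \citet{mcsherry2007}, and the stability of $\pi_i$ is their proof of its differential privacy.
Conditioning on the winner follows \citet{jung2020}, who show for i.i.d.\ data that the output of a private algorithm leaves posterior means close to prior means.
\citet{steinke2017}, building on \citet{bassily2016}, derive tail bounds for independent variables from the stability of the exponential mechanism.
\citet{kontorovich2022} show that privacy implies generalization under a form of dependence close to the case $b=1$ of block correlation.
Decoupling a variable by discarding its neighborhood is standard in Stein's method \citep{chen2004}.
Our contribution is to observe that one estimate of this kind holds under block correlation, that it controls both incentives and selection, and that it makes a concentration bound unnecessary.

\section{Model}\label{sec:model}
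We use the model of \citet{frongillo2023}.
There are $n$ forecasters and $m$ binary events, and we assume $n\geq2$, since a lone forecaster is optimal.
The outcome vector $Y\in\{0,1\}^m$ has true distribution $\D$, with marginals $\theta_t=\E_\D[Y_t]$.

\subsection{Beliefs and Accuracy}
Forecaster $i$ holds a fixed belief $\D_i$ about $Y$, with marginals $p_{it}=\E_{\D_i}[Y_t]$.

\begin{definition}
The \textbf{accuracy} of forecaster $i$ is $a_i=1-\frac1m\sum_{t=1}^m(p_{it}-\theta_t)^2$.
We call $i$ \textbf{$\epsilon$-optimal} if $a_i\geq\max_j a_j-\epsilon$.
\end{definition}

\subsection{The Mechanism and Incentives}
Each forecaster submits a report $r_i\in[0,1]^m$.
We write $R$ for the matrix of all reports and $R_{-i}$ for the reports other than $r_i$.
On outcomes $y$, forecaster $i$ receives the total quadratic score $q_i(y)$, and Multiplicative Weights $\mw$, with parameter $\eta>0$, selects $i$ with probability $\pi_i(y)$, where
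\begin{equation}\label{eq:mw}
  q_i(y)=\sum_{t=1}^m\bigl(1-(r_{it}-y_t)^2\bigr)~,
  \qquad
  \pi_i(y)=\frac{e^{\eta q_i(y)}}{\sum_{j=1}^n e^{\eta q_j(y)}}~.
\end{equation}
A forecaster's utility is their probability of winning under their own belief, $U_i(R)=\E_{\D_i}[\pi_i(Y)]$.
Inside expectations we usually omit the argument $Y$.

\begin{definition}
A report $r_i$ is \textbf{strictly dominated} if some report $\hat r_i$ satisfies $U_i(\hat r_i,R_{-i})>U_i(r_i,R_{-i})$ for every $R_{-i}$, and \textbf{undominated} if there is no such $\hat r_i$.
\end{definition}

Theorem~\ref{thm:main} concerns an arbitrary fixed matrix of undominated reports.
The probability in it is over $Y\sim\D$ and the draw of the winner $W\sim\pi(Y)$.

\section{Correlation}\label{sec:correlation}
Block correlation asks that each event have a small block outside of which the outcomes reveal little about it.
We write $\Bc=\{1,\dots,m\}\setminus B_t$.

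\begin{definition}[\citet{frongillo2023}]\label{def:block}
A distribution with marginals $\mu_t=\E[Y_t]$ has \textbf{$(b,c)$-block correlation} if every $t$ has a block $B_t\subseteq\{1,\dots,m\}$ of size at most $b$ such that, almost surely,
\begin{equation}\label{eq:block}
  \bigl|\,\E[Y_t\mid Y_{\Bc}]-\mu_t\,\bigr|\leq c~.
\end{equation}
\end{definition}

The original definition has a strict inequality, which we do not need.
The distributions $\D,\D_1,\dots,\D_n$ may all have different blocks.

\subsection{Stable Weights}
\begin{definition}
A function $w:\{0,1\}^m\to(0,\infty)$ is \textbf{$\lambda$-stable} if $w(y')\leq e^{\lambda}w(y)$ whenever $y$ and $y'$ differ in one coordinate.
\end{definition}

A sum of $\lambda$-stable functions is $\lambda$-stable, and a product or quotient of two of them is $2\lambda$-stable.
Each event contributes between $0$ and $1$ to a score, so $e^{\eta q_i}$ is $\eta$-stable.
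Thus, for any reports,
\begin{equation}\label{eq:stable}
  \pi_i\quad\text{and}\quad 1-\pi_i=\sum_{j\neq i}\pi_j\quad\text{are $2\eta$-stable.}
\end{equation}

The next lemma is the only place where block correlation is used.

\begin{lemma}\label{lem:reweight}
Let $Y$ have $(b,c)$-block correlation and marginals $\mu_t$, and let $w$ be $\lambda$-stable.
Then for every $t$,
\[ \left|\frac{\E[Y_t\,w]}{\E[w]}-\mu_t\right|\leq c+\lambda b~. \]
\end{lemma}
\begin{proof}
Let $v(y)>0$ be the minimum of $w(y')$ over all $y'$ that agree with $y$ outside $B_t$.
Each such $y'$ differs from $y$ in at most $b$ coordinates, so $w\geq v\geq e^{-\lambda b}w\geq(1-\lambda b)w$.
As $v$ depends only on $y_{\Bc}$, conditioning on $Y_{\Bc}$ and using eq.~\eqref{eq:block} gives $|\E[(Y_t-\mu_t)v]|\leq c\,\E[v]$.
Since $|Y_t-\mu_t|\leq1$,
\[ \bigl|\E[(Y_t-\mu_t)w]\bigr|\ \leq\ c\,\E[v]+\E[w-v]\ \leq\ (c+\lambda b)\,\E[w]~. \qedhere \]
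\end{proof}

\section{Approximate Truthfulness of Multiplicative Weights}\label{sec:truthful}
Undominated reports exist: a best response to any fixed $R_{-i}$ is undominated, and one exists by compactness.
To see that all of them are close to the forecaster's belief, we only need the sign of a derivative.

\begin{lemma}\label{lem:truthful}
If $\D_i$ has $(b,c)$-block correlation, then every undominated report $r_i$ under $\mw$ satisfies $|r_{it}-p_{it}|\leq c+4\eta b$ for all $t$.
\end{lemma}
\begin{proof}
Let $\gamma=c+4\eta b$ and $w=\pi_i(1-\pi_i)$.
From eq.~\eqref{eq:mw}, $\partial\pi_i/\partial r_{it}=2\eta\,w\cdot(y_t-r_{it})$, so
\[ \frac{\partial U_i}{\partial r_{it}}
   =2\eta\,\E_{\D_i}[w]\left(\frac{\E_{\D_i}[Y_t\,w]}{\E_{\D_i}[w]}-r_{it}\right)~. \]
The weight $w$ depends on $R$, but by eq.~\eqref{eq:stable} it is always $4\eta$-stable.
By Lemma~\ref{lem:reweight}, the ratio above is therefore within $\gamma$ of $p_{it}$ at every $R$.
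So the derivative is negative whenever $r_{it}>p_{it}+\gamma$, and positive whenever $r_{it}<p_{it}-\gamma$.
If $r_{it}$ lies outside $[p_{it}-\gamma,\,p_{it}+\gamma]$, moving it toward $p_{it}$ until it reaches this interval strictly increases $U_i$ for every $R_{-i}$.
Such a report is strictly dominated.
\end{proof}

\section{Efficiency of Multiplicative Weights}\label{sec:efficiency}
We now carry out the argument of the motivating example.
An inaccurate forecaster is expected to trail the best one even conditional on winning, and this makes winning exponentially unlikely.

\mainresult*

\begin{proof}
Let $j$ be a most accurate forecaster, and fix any $i$ with $a_j-a_i>\epsilon$.
All expectations are under the true distribution.
Let
\[ \tilde\theta_t=\E[Y_t\mid W=i]=\frac{\E[Y_t\,\pi_i]}{\E[\pi_i]}~. \]
Since $\frac{\epsilon}{20}+4\eta b=\frac{\epsilon}{10}$, Lemma~\ref{lem:truthful} gives the first two of the following bounds, and Lemma~\ref{lem:reweight} with the $2\eta$-stable weight $\pi_i$ gives the third:
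\begin{equation}\label{eq:close}
  |r_{it}-p_{it}|\leq\frac{\epsilon}{10}~,\qquad
  |r_{jt}-p_{jt}|\leq\frac{\epsilon}{10}~,\qquad
  |\tilde\theta_t-\theta_t|\leq\frac{\epsilon}{10}~.
\end{equation}

We have $q_j-q_i=\sum_t g(r_{it},r_{jt},Y_t)$, where $g(x,x',z)=(x-z)^2-(x'-z)^2$.
The function $g$ is affine in $z$, and on $[0,1]^3$ it is $2$-Lipschitz in each of its three arguments.
So by eq.~\eqref{eq:close},
\begin{align*}
  \E[q_j-q_i\mid W=i]
  =\sum_t g(r_{it},r_{jt},\tilde\theta_t)
  &\geq\sum_t g(p_{it},p_{jt},\theta_t)-\frac{6m\epsilon}{10}\\
  &=m(a_j-a_i)-\frac{3m\epsilon}{5}
  \ \geq\ \frac{2m\epsilon}{5}~.
\end{align*}
By eq.~\eqref{eq:mw}, $\pi_j=\pi_i\,e^{\eta(q_j-q_i)}$.
Jensen's inequality now gives
\[ \frac{1}{\Pr[W=i]}
   \ \geq\ \frac{\E[\pi_j]}{\E[\pi_i]}
   \ =\ \E\bigl[e^{\eta(q_j-q_i)}\bigm| W=i\bigr]
   \ \geq\ e^{2\eta m\epsilon/5}
   \ =\ e^{m\epsilon^2/(200b)}
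   \ \geq\ \frac n\delta~. \]
Each forecaster who is not $\epsilon$-optimal thus wins with probability at most $\delta/n$.
Summing over them proves the theorem.
\end{proof}

\section{Concentration Bound}\label{sec:concentration}
\citet[\S~6]{frongillo2023} show that a block correlated sum is within $mc+2b\sqrt{2m\ln(4/\delta)}$ of its mean with probability at least $1-\delta$.
They give an example in which the second term has order $\sqrt{mb\ln(1/\delta)}$, and ask which dependence on $b$ is correct.
Lemma~\ref{lem:reweight} shows that their example has the right order.

\begin{theorem}\label{thm:concentration}
Let $Y_1,\dots,Y_m$ be $[0,1]$-valued random variables with means $\mu_t$ that satisfy eq.~\eqref{eq:block} for blocks of size at most $b$, where $b\geq1$.
Then for all $\delta\in(0,1]$,
\[ \Pr\left[\,\Bigl|\sum_{t=1}^m(Y_t-\mu_t)\Bigr|\geq mc+\sqrt{2mb\ln(2/\delta)}\,\right]\leq\delta~. \]
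\end{theorem}
\begin{proof}
Let $X=\sum_t(Y_t-\mu_t)$ and $w=e^{\lambda X}$ for $\lambda\geq0$.
This weight is $\lambda$-stable as a function on $[0,1]^m$, and the proof of Lemma~\ref{lem:reweight} applies to it unchanged, with $v$ obtained by setting the coordinates in $B_t$ to $0$.
Therefore
\[ \frac{d}{d\lambda}\ln\E[e^{\lambda X}]
   =\sum_{t=1}^m\left(\frac{\E[Y_t\,w]}{\E[w]}-\mu_t\right)\leq m(c+\lambda b)~. \]
Integrating from $0$ gives $\ln\E[e^{\lambda X}]\leq\lambda mc+\lambda^2mb/2$.
For $s>0$, Markov's inequality with $\lambda=s/(mb)$ yields $\Pr[X\geq mc+s]\leq e^{-s^2/(2mb)}$.
The variables $1-Y_t$ satisfy the same hypothesis, so the same bound holds for $-X$.
Take $s=\sqrt{2mb\ln(2/\delta)}$.
\end{proof}

Bounding the logarithmic derivative of the moment generating function in this way follows \citet{chatterjee2007}.
For $c=0$ there are related results: \citet{janson2004} proves a tail bound of this order when the blocks are the neighborhoods of a dependency graph, and \citet{barbour2018} bound central moments without assuming that the neighborhoods are symmetric.

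\section{Discussion}
We close with two remarks on the reach of the argument, and an open problem.

\subsection{Dependence on the block size}
Linear growth in $b$ is necessary for any mechanism that has undominated reports, as the disjoint blocks example of \citet{frongillo2023} shows.
Let $\epsilon\leq\frac14$, and take two forecasters, one certain that every event occurs and one certain that none does.
Split the events into $k=\lceil m/b\rceil$ groups of size at most $b$, each copying its own independent coin.
The coins all have bias $\frac12+\epsilon$ in one scenario and $\frac12-\epsilon$ in the other.
Both scenarios have $(b,0)$-block correlation and the same undominated reports, while $a_1-a_2$ is $2\epsilon$ in the first and $-2\epsilon$ in the second.

A mechanism that selects an $\epsilon$-optimal forecaster with probability $1-\delta$ is therefore a test between the scenarios with both error probabilities at most $\delta$.
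The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the relative entropy between the hypotheses \citep{bretagnolle1979}.
Here $\mathrm{KL}=2k\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\leq16k\epsilon^2$, so $\lceil m/b\rceil\geq\ln(1/(4\delta))/(16\epsilon^2)$.

\subsection{Other regularizers}
\citet{frongillo2023} prove approximate truthfulness for a class of follow-the-regularized-leader mechanisms, which have the form $\pi=\nabla C(\eta q)$.
One of their assumptions is that $\partial_i^2C$ is positive and its logarithm is $\beta$-Lipschitz in $\|\cdot\|_\infty$.
This assumption alone makes $w=\partial_i^2C(\eta q)$ a $\beta\eta$-stable weight.
With this $w$, the proof of Lemma~\ref{lem:truthful} shows that undominated reports satisfy $|r_{it}-p_{it}|\leq c+\beta\eta b$, for every $\eta>0$.

\subsection{Future work}
The last step in the proof of Theorem~\ref{thm:main} uses the identity $\pi_j/\pi_i=e^{\eta(q_j-q_i)}$, which is special to Multiplicative Weights.
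We do not settle which other regularizers attain the same event complexity, a question raised by \citet{frongillo2023}.

\end{document}
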